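# What Kantian morality guarantees in trade with private values

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agents with private, quasi-linear valuations must agree on a deal. They choose their strategies behind a Veil of Ignorance and share a degree of Kantian morality $\kappa\in(0,1)$, which the designer knows. Gains from trade are bounded, and normalised to be at most one. I study a voluntary, budget-balanced rule that splits the reported surplus equally and carries out the deal with probability equal to a power of that surplus. With two parties and exponent $(1-\kappa)/(1+\kappa)$, truth-telling is an equilibrium, and every equilibrium, whether pure, mixed or coarse correlated, has the truthful outcome. This holds for every prior, even when valuations are correlated and multidimensional. With $n$ parties, truth-telling remains an equilibrium and every symmetric pure equilibrium has its outcome. The exponent then stays below $(1-\kappa)/\kappa$ for all $n$, against $n-1$ for selfish agents. In the problem of one buyer facing $n-1$ sellers, no voluntary, budget-balanced rule that is truthful for every prior has a smaller exponent. Altruists can reach the same outcome, but they always have a no-trade equilibrium as well.

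**JEL codes:** C78; D82; D91

**Keywords:** bilateral trade; *homo moralis*; Veil of Ignorance; robust mechanism design; full implementation

## 1 Introduction

When both sides of a transaction hold private information, some gains from trade are typically lost (Myerson and Satterthwaite, 1983). When many parties must consent, nearly all of them can be lost (Mailath and Postlewaite, 1990). Both conclusions concern agents who care only about their own payoff. This paper asks what can be guaranteed when agents also consider how they would fare if others acted as they do.

Rivero-Wildemauwe (2025) brings the *homo moralis* preferences of Alger and Weibull (2013) to this question. In his model, two agents choose how to behave as *Buyer* and as *Seller* before learning their roles. He finds that, when all trade is desirable, an arbitrarily small degree of morality removes every inefficient pure-strategy equilibrium. That finding concerns one trading game in which a single party has private information, with two possible types. It leaves mixed equilibria aside, and in some cases no pure equilibrium exists.

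Here I allow every party to have private information and I treat the trading rule as a choice. Each party knows her own valuation. Apart from this, the information structure is unrestricted, and the negotiation may cover several goods or issues. The designer knows the degree of morality $\kappa$ and the range of possible valuations, but nothing about their distribution.

The rule I study asks each of the $n$ parties for her valuation. It selects the deal with the largest reported surplus $S\le1$ and sets payments that split this surplus equally. It then carries out the deal with probability $S^\gamma$, where
$$\gamma=\frac{(1-\kappa)(n-1)}{1+\kappa(n-1)}.\tag{1}$$
I call it the *power rule*.

The main result concerns two parties. For every $\kappa\in(0,1)$ and every information structure with private values, truth-telling is an equilibrium and *all* equilibria have the truthful outcome. This includes asymmetric, mixed and coarse correlated equilibria. The expected surplus is therefore exactly $\mathbb E[S^{2/(1+\kappa)}]$, and it is shared equally. With selfish agents, in contrast, every voluntary mechanism has an equilibrium without trade. The discontinuity at $\kappa=0$ thus extends to all two-party problems of this kind. In general, though, what the slightest morality secures is a unique outcome. Efficiency is approached gradually as $\kappa$ rises.

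The second result concerns many parties. Truth-telling is still an equilibrium, and every symmetric pure equilibrium has its outcome. For selfish agents the probability of agreement is $S^{n-1}$, which for $S<1$ vanishes as the group grows. For any positive $\kappa$ it is at least $S^{(1-\kappa)/\kappa}$, whatever the size of the group.

The third result is that the guarantee is tight for a buyer who needs the consent of $n-1$ sellers. No rule that is truthful for every prior has a better exponent. With at least two possible deals, the power rule is the best such rule at every interior profile, among those that choose either an efficient deal or none. Moreover, a designer who knows the prior and relies on a symmetric pure equilibrium cannot raise the guaranteed share $S^\gamma$ at some surplus levels without lowering it at others.

The paper is related to work on robust trading mechanisms. Hagerty and Rogerson (1987) and Čopič and Ponsatí (2016) show that, for two selfish risk-neutral traders, these amount to random posted prices. Babaioff, Nisan and Shaulker (2026) study what money burning adds. The functional form of my rule has precedents in the single-good case. Midpoint pricing goes back to Chatterjee and Samuelson (1983), and Zhang (2021) combines it with a random minimum spread. Trade that grows as a power of the spread arises with risk-averse traders in Čopič and Ponsatí (2008), and with interdependent values in Du and Zhu (2017). What is new here is that this form withstands a moral agent's simultaneous deviations in all her roles, and that with two parties it leaves no other equilibrium outcome.

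A second related literature designs mechanisms for altruistic or reciprocal agents (Kucuksenel, 2012; Bierbrauer and Netzer, 2016; Daske and March, 2024). Its possibility results use the prior and establish that a good equilibrium exists. Alger and Weibull (2017) compare moralists with altruists in given games. On the technical side, summing the gains from one fixed deviation in order to reach coarse correlated equilibria follows the smoothness method of Roughgarden (2015). The upper bounds use the envelope argument of Myerson and Satterthwaite (1983), and the characterisation is in the spirit of Green and Laffont (1977) and Holmström (1979).

Section 2 sets out the framework. Sections 3 and 4 treat two parties and many parties, respectively. Section 5 establishes the upper bounds, Section 6 turns to altruism, and Section 7 discusses the results. The proofs of the propositions are in the Appendix.

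## 2 Framework

There are $n\ge2$ agents and $n$ roles. The parties choose from a finite set of deals $A$, which includes a status quo $0$. The occupant of role $j$ has a valuation $\theta_j\in\Theta_j$, where $\Theta_j$ is a bounded Borel subset of $\mathbb R^A$ and $\theta_j(0)=0$. The available surplus is
$$S(\theta)=\max_{a\in A}\sum_j\theta_j(a)\ge0 .$$
The unit of money is chosen so that $S\le1$ on $\Theta_1\times\dots\times\Theta_n$.

The leading example is the *assembly problem*. There are $L\ge1$ deals besides the status quo. Role 1 is a *Buyer* whose value for each deal lies in $[0,1]$. The other roles are *Sellers* whose cost for each deal lies in $[0,1]$. With $n=2$ and $L=1$ this is the usual bilateral trade problem, with value $v$, cost $r$ and $S=\max\{v-r,0\}$.

An *information structure* is a joint distribution of valuations and signals, with one signal for each role. Values are private, meaning that the signal of role $j$ reveals $\theta_j$. It may also contain information about the other roles, or private coin tosses.

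A *mechanism* gives each role a set of messages, one of which is refusal. It maps a message profile $m$ to a lottery $q(m)$ over $A$ and bounded expected payments $t_j(m)$. All mechanisms in this paper are *budget-balanced*, so that payments sum to zero. They are also *voluntary*, so that any refusal leads to the status quo with no payments. Material payoffs and total surplus are
$$\pi_j(m;\theta)=\sum_a q_a(m)\theta_j(a)-t_j(m),\qquad W(m;\theta)=\sum_j\pi_j(m;\theta).$$
All maps are measurable, and I omit $\theta$ when no confusion arises.

Roles are assigned uniformly at random, independently of valuations and signals. Strategies are chosen beforehand, behind the Veil of Ignorance. A strategy $x=(x_1,\dots,x_n)$ therefore specifies a message for each role and each signal.

An agent's utility is the expected material payoff she would receive if each other agent, independently with probability $\kappa$, switched to her strategy. This is the many-player version of *homo moralis* in Alger and Weibull (2016), also used by Fosgerau and Weibull (2026). For $n=2$ it is the utility in Rivero-Wildemauwe (2025):
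$$U(x,y)=\frac{1-\kappa}{2}\,\mathbb E\big[\pi_1(x_1,y_2)+\pi_2(y_1,x_2)\big]+\frac{\kappa}{2}\,\mathbb E\big[W(x_1,x_2)\big].\tag{2}$$

A *coarse correlated equilibrium* is a lottery over strategy profiles, drawn behind the veil, such that no agent raises her expected utility by committing to a fixed strategy instead. Pure, mixed and correlated equilibria are special cases. A Nash equilibrium is *symmetric* if all agents use the same strategy, or the same lottery over strategies.

A mechanism is *direct* if the messages of role $j$, other than refusal, are the elements of $\Theta_j$. In a direct mechanism, $\tau$ denotes the strategy of always reporting the true valuation.

### 2.1 Benchmark: *homo oeconomicus*

Let $\kappa=0$ and consider the bilateral trade problem. Suppose that a price is drawn uniformly from $[0,1]$ and that trade occurs if both parties accept it. If they answer sincerely and $v>r$, trade has probability $v-r$. The average price at which it occurs is $(v+r)/2$.

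Sincerity is optimal whatever the parties believe. However, refusal by both is also an equilibrium, as it is in every voluntary mechanism.

Adding morality to a given mechanism can upset its good equilibrium along with its bad one. A moral agent may misreport in order to trade more often with a copy of herself. She may also change her behaviour in both roles together, so that her bids and asks fit each other. A robust rule has to control all these joint deviations.

## 3 Asymmetric information: Two parties

I define the rule for any number of parties.

**Definition 3.1.** The *power rule* is the following direct mechanism. If nobody refuses, let $X=S(m)$ be the reported surplus, and let $a$ be the first deal, in a fixed order, that attains it. With probability $X^\gamma$, where $\gamma$ is given by (1), deal $a$ is carried out and each role $j$ pays $m_j(a)-X/n$. Otherwise the status quo prevails and nobody pays. If somebody refuses, set $X=0$.

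With a single good, a bid $\hat v$ and an ask $\hat r<\hat v$ lead to trade at their midpoint with probability $(\hat v-\hat r)^{(1-\kappa)/(1+\kappa)}$. At $\kappa=0$ this reproduces the benchmark.

A truthful party receives $X/n$ whenever the deal is carried out, regardless of what the others report. She therefore never makes a material loss. I say that the *truthful outcome* occurs at $\theta$ if an efficient deal is carried out with probability $S(\theta)^\gamma$, each party then receiving $S(\theta)/n$, and the status quo prevails otherwise.

**Proposition 3.2.** *Consider the power rule with $n=2$ and $\kappa\in(0,1)$. For every information structure with private values:*

1. *Truth-telling by both agents is a Nash equilibrium.*
2. *In every coarse correlated equilibrium, the truthful outcome occurs with probability one.*

*In particular, every equilibrium yields expected surplus $\mathbb E[S^{2/(1+\kappa)}]$.*

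The loss relative to full efficiency is at most $\gamma/e$ for every prior, because $s(1-s^\gamma)\le\gamma s\ln(1/s)\le\gamma/e$. Furthermore, the two parties are treated equally *ex post*, and not only before roles are assigned.

The exponent comes from a simple trade-off. By understating her valuation slightly, an agent shifts $(n-1)/n$ per unit from the others to herself. She values this transfer at the rate $1-\kappa$. She also lowers the probability of agreement at the proportional rate $\gamma/S$, and she values an agreement at $(1+\kappa(n-1))S/n$. Equation (1) makes the two effects cancel.

This calculation says nothing about joint deviations or about other equilibria. Both are handled by one inequality. Fix any valuations and any messages $m$. Let
$$R(m)=\sum_j\pi_j(\theta_j,m_{-j})$$
add up what each role would earn by being truthful against the remaining messages. Lemma A.1 shows that
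$$W(m)\le\big(S^{1+\gamma}\big)^{\kappa}R(m)^{1-\kappa}\le\kappa S^{1+\gamma}+(1-\kappa)R(m).\tag{3}$$

In words, messages that create a large surplus together must also be lucrative for a truthful counterpart. The last expression in (3) is what a moral agent obtains from truth-telling, summed over the two roles. Hence, at any profile with a different outcome, at least one agent gains by switching to the truth. The term $\kappa S^{1+\gamma}$ is what rules out a breakdown of trade, and it does so for every positive $\kappa$.

The next proposition relaxes the assumptions that agents optimise exactly and that the designer knows $\kappa$.

**Proposition 3.3.** *Let $n=2$, fix an information structure with private values, and consider the power rule designed for $\kappa$.*

1. *Let $\kappa\in(0,1)$. Take any lottery over strategy profiles at which neither agent gains more than $\varepsilon$, in terms of (2), by switching to truth-telling. Expected surplus is at least*
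$$\mathbb E[S^{1+\gamma}]-\frac{2\varepsilon}{1-\kappa}-2\sqrt{\varepsilon/\kappa}.$$
2. *Let $\kappa\in[0,1)$, and suppose that the agents' common degree of morality is in fact $\kappa'\in(\kappa,1)$. Every pure equilibrium yields expected surplus at least $\mathbb E[S^{1+\gamma}]$. If $\kappa'\le1/(2-\kappa)$, so does every coarse correlated equilibrium.*

The first part applies to the average play of agents who learn with vanishing regret. It also applies, with $\varepsilon=2\eta$, to the equilibria of any game whose utilities are within $\eta$ of (2). This covers small differences in morality and small amounts of adverse selection.

The second part gives conditions under which a lower bound on morality is all the designer needs. It bounds the equilibria of the misspecified game and does not assert that they exist.

## 4 Asymmetric information: Many parties

With more than two parties, an agent's thought experiment includes cases in which some of the others adopt her strategy and the rest do not. She would like to be generous when many copy her and to free-ride when few do. Inequality (3) holds for every $n$, and it implies that no such strategy pays.

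**Proposition 4.1.** *Consider the power rule with $n\ge2$ and $\kappa\in(0,1)$. For every information structure with private values, truth-telling by all agents is a Nash equilibrium. In every symmetric pure equilibrium, the truthful outcome occurs with probability one. The probability of agreement is then $S^\gamma\ge S^{(1-\kappa)/\kappa}$.*

At $\kappa=0$, truth-telling is a dominant strategy. Indeed, suppose that an agent's truthful report would produce reported surplus $X^*$ and her actual report produces $X$. Her payoff is then at most $(X^*-\frac{n-1}{n}X)X^{n-1}\le(X^*)^n/n$. But the exponent is now $n-1$, and agreement becomes rare in a large group. Table 1 shows the size of the difference.

| | $\kappa=0$ | $\kappa=0.1$ | $\kappa=0.25$ | $\kappa=0.5$ |
|---|---|---|---|---|
| $n=2$ | 0.80 | 0.83 | 0.87 | 0.93 |
| $n=10$ | 0.13 | 0.39 | 0.63 | 0.83 |
| $n=100$ | $2.5\times10^{-10}$ | 0.16 | 0.53 | 0.80 |

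*Table 1: Probability of agreement when $S=0.8$.*

A selfish party bears only a fraction $1/n$ of the loss from a failed negotiation. A moral party reasons as if she bore a fraction $\kappa+(1-\kappa)/n$, which does not vanish as the group grows.

## 5 The limits of morality

I now ask whether another mechanism could do better. For this purpose I use the assembly problem. Call a direct mechanism *belief-free* if truth-telling by all agents is a Nash equilibrium for every prior. Write $W(\theta)$ for its surplus under truthful reports. A profile is *interior* if all values and costs lie in $(0,1)$.

**Proposition 5.1.** *Consider the assembly problem with $n\ge2$ and $\kappa\in[0,1)$, and any belief-free mechanism.*

1. *The quantity*
$$\ell=\lim_{\delta\downarrow0}\ \inf\left\{\frac{W(\theta)}{S(\theta)^{1+\gamma}}:\ 0<S(\theta)<\delta\right\}$$
*is at most one. If $L=1$ and $\ell=1$, the mechanism gives the same payoffs as the power rule at every interior profile.*
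2. *Suppose that $L\ge2$ and that the mechanism only ever selects the status quo or a deal that is efficient for the reported valuations. Then there is a constant $\lambda\in[0,1]$ such that each party receives $\lambda S(\theta)^{1+\gamma}/n$ at every interior profile.*

By the first part, neither the exponent nor the constant in the guarantee $S^{1+\gamma}$ can be improved. By the second, once there is a choice of deals, equal division and the power law are forced on any belief-free rule that never picks an inferior deal. The only remaining freedom is to cancel the negotiation with a fixed probability.

One might suspect that these bounds come from insisting on truthful reports for every prior. The next proposition allows arbitrary mechanisms, tailored to the prior.

**Proposition 5.2.** *Consider the assembly problem with $L=1$ and $\kappa\in[0,1)$, where each party observes only her own valuation. Let $h:[0,1]\to[0,1]$ be continuous, with $h(1)=1$. Suppose that for every independent prior with finite support, some mechanism has a symmetric pure equilibrium with expected surplus at least $\mathbb E[S\,h(S)]$. Then*
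$$\int_0^1h(s)\,ds\le\kappa+\frac{1-\kappa}{n}.\tag{4}$$
*If $n=2$, the same conclusion holds when symmetric mixed equilibria are allowed.*

The power rule has $h(s)=s^\gamma$, which satisfies (4) with equality. No continuous guarantee is therefore higher at some surplus level and at least as high at all the others. In particular, for every $\kappa<1$ there are independent priors under which these equilibria cannot be fully efficient.

Every finite symmetric game has a symmetric mixed equilibrium (Nash, 1951). With two parties, (4) thus also limits what finite mechanisms can guarantee across all their equilibria, even when they are tailored to the prior.

## 6 A comparison with altruism

Suppose instead that each agent maximises her own expected payoff plus $\alpha\in(0,1)$ times the sum of the others' actual expected payoffs.

**Proposition 6.1.** *Let $\alpha=\kappa$.*

1. *In any mechanism, a symmetric pure equilibrium for moral agents is also an equilibrium for altruists. In particular, truth-telling is an equilibrium of the power rule for altruists.*
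2. *Proposition 5.1 holds for altruists.*
3. *In every mechanism, refusal by all agents is an equilibrium for altruists.*

Among belief-free rules, the two motives thus obey the same bounds, and the power rule attains them for both. They differ in the worst equilibrium. An altruist who expects refusal has no reason to make an offer, since it would help nobody. A moral agent asks what would happen if others made that offer too. With two parties, this raises the surplus assured across all equilibria from zero to $\mathbb E[S^{2/(1+\kappa)}]$.

## 7 Discussion

The selection effect found by Rivero-Wildemauwe (2025) does not depend on one-sided information, two types or pure strategies, provided that the trading rule is suitably chosen. With private values, a single rule gives two moral agents a unique equilibrium outcome under every information structure. The degree of morality then determines how much surplus is realised, through the exponent (1).

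The results have several limits. The rule needs commitment, since the parties would like to renegotiate when the lottery cancels a profitable deal. Its optimality concerns guarantees, and for a particular prior a tailored mechanism may yield more. Proposition 5.2 does not bound the best asymmetric equilibrium of such a mechanism. Adverse selection and differences in morality are covered only when they are small, through Proposition 3.3. Finally, with three or more parties I have not shown that asymmetric or mixed equilibria are truthful, and that question remains open.

## A Appendix to Section 3

Throughout the Appendix, $k=1+\kappa(n-1)$, so that
$$\frac1{1+\gamma}=\frac kn=\kappa+\frac{1-\kappa}{n}.$$

Fix valuations $\theta$ and messages $m$ in the power rule. Let $X$ be the reported surplus at $m$, and $X_j$ the reported surplus at $(\theta_j,m_{-j})$. A truthful role earns $1/n$ times the reported surplus raised to the power $1+\gamma$. Hence $R(m)=\frac1n\sum_jX_j^{1+\gamma}$. Put
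$$G=S(\theta)^{1+\gamma},\qquad\Delta(m)=\kappa G+(1-\kappa)R(m)-W(m).$$
When $X>0$, let $a$ be the selected deal and let $w=\sum_j\theta_j(a)\le S(\theta)$ be its true surplus. Then $W(m)=wX^\gamma$.

**Lemma A.1.** *Let $n\ge2$ and $\kappa\in[0,1)$. Then $W(m)\le G^\kappa R(m)^{1-\kappa}$, and hence $\Delta(m)\ge0$. If $\kappa>0$ and $\Delta(m)=0$, then $m$ yields the truthful outcome at $\theta$.*

*Proof.* Suppose that $X>0$, so that nobody refuses. Evaluating the profile $(\theta_j,m_{-j})$ at deal $a$, and then averaging over $j$, gives
$$X_j\ge X+\theta_j(a)-m_j(a),\qquad \frac1n\sum_jX_j\ge\frac{w+(n-1)X}{n}.\tag{A.1}$$

The first claim is immediate if $W(m)\le0$. Otherwise $X>0$ and $w>0$. Convexity, (A.1) and the inequality of arithmetic and geometric means give
$$R(m)\ge\left(\frac{w+(n-1)X}{n}\right)^{1+\gamma}\ge\left(w^{1/n}X^{(n-1)/n}\right)^{1+\gamma}.\tag{A.2}$$
Since $G\ge w^{1+\gamma}$, it follows that
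$$G^\kappa R(m)^{1-\kappa}\ge\left(w^{k/n}X^{1-k/n}\right)^{1+\gamma}=wX^\gamma=W(m).$$
Finally, $G^\kappa R^{1-\kappa}\le\kappa G+(1-\kappa)R$, so $\Delta(m)\ge0$.

Now let $\kappa>0$ and $\Delta(m)=0$. Suppose first that $S>0$. Then $W(m)\ge\kappa G>0$, and all the inequalities above are equalities. Equality in $G\ge w^{1+\gamma}$ gives $w=S$. Equality in (A.2) gives $X=w$ and $X_j=X$ for all $j$, and it makes every inequality in (A.1) tight. Thus $m_j(a)=\theta_j(a)$ for all $j$. An efficient deal is carried out with probability $S^\gamma$, and each party then receives $S/n$.

Suppose instead that $S=0$. Then $W(m)\le0\le R(m)$, so both are zero. If $X>0$, then $w=0$ and (A.1) gives $R(m)>0$, a contradiction. Hence $X=0$ and the status quo prevails. ∎

**Proof of Proposition 3.2.** For $n=2$,
$$R(m_1,m_2)=\pi_1(\theta_1,m_2)+\pi_2(m_1,\theta_2).$$
For any strategies $x$ and $y$ we therefore have
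$$R(x_1,y_2)+R(y_1,x_2)=R(x_1,x_2)+R(y_1,y_2).\tag{A.3}$$
By (2), $2U(\tau,y)=\mathbb E[\kappa G+(1-\kappa)R(y_1,y_2)]$, and likewise for $U(\tau,x)$. Also by (2),
$$2U(x,y)+2U(y,x)=(1-\kappa)\,\mathbb E[W(x_1,y_2)+W(y_1,x_2)]+\kappa\,\mathbb E[W(x_1,x_2)+W(y_1,y_2)].$$
Subtracting and using (A.3) yields
$$\begin{aligned}
&\big[U(\tau,y)-U(x,y)\big]+\big[U(\tau,x)-U(y,x)\big]\\
&\qquad=\frac{1-\kappa}{2}\,\mathbb E\big[\Delta(x_1,y_2)+\Delta(y_1,x_2)\big]+\frac\kappa2\,\mathbb E\big[\Delta(x_1,x_2)+\Delta(y_1,y_2)\big].
\end{aligned}\tag{A.4}$$
The right-hand side is non-negative by Lemma A.1. Setting $y=\tau$ gives $U(\tau,\tau)\ge U(x,\tau)$, which is part 1.

In a coarse correlated equilibrium, the left-hand side of (A.4) has non-positive expectation. Thus $\Delta(x_1,y_2)=\Delta(y_1,x_2)=0$ almost surely. These are the message profiles actually sent under the two role assignments. Lemma A.1 now gives part 2. ∎

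**Proof of Proposition 3.3.** *Part 1.* By (A.4), the message profile $m$ actually sent satisfies $\mathbb E\Delta(m)\le2\varepsilon/(1-\kappa)$.

I use the following case of the inequality of Cartwright and Field (1978):
$$\kappa+(1-\kappa)z-z^{1-\kappa}\ge\tfrac12\kappa(1-\kappa)(1-z)^2,\qquad z\in[0,1].$$
It holds because the left-hand side and its derivative vanish at $z=1$, while its second derivative is at least $\kappa(1-\kappa)$.

If $R<G$, take $z=R/G$. Lemma A.1 and $G\le1$ give $\Delta\ge\frac12\kappa(1-\kappa)(G-R)^2$. Whether or not $R<G$, it follows that
$$G-W=\Delta+(1-\kappa)(G-R)\le\Delta+\sqrt{2(1-\kappa)\Delta/\kappa}.$$
Taking expectations and using the concavity of the square root proves the bound.

*Part 2.* Fix an equilibrium, and define
$$w^a=\tfrac12\mathbb E[W(x_1,y_2)+W(y_1,x_2)]-\mathbb EG,\qquad w^s=\tfrac12\mathbb E[W(x_1,x_2)+W(y_1,y_2)]-\mathbb EG,$$
$$\rho=\tfrac12\mathbb E[R(x_1,x_2)+R(y_1,y_2)]-\mathbb EG.$$
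The claim is that $w^a\ge0$. By Lemma A.1 and (A.3), both $w^a$ and $w^s$ are at most $(1-\kappa)\rho$. Adding the two conditions that a switch to $\tau$ does not pay gives
$$(1-\kappa')w^a+\kappa'w^s\ge(1-\kappa')\rho.\tag{A.5}$$
Hence $(\kappa'-\kappa)\rho\ge0$, so $\rho\ge0$. Moreover,
$$(1-\kappa')w^a\ge\big(1-\kappa'-\kappa'(1-\kappa)\big)\rho,$$
which is non-negative if $\kappa'\le1/(2-\kappa)$.

In a pure equilibrium, neither agent gains by copying the other. Adding these two conditions gives $(1-\kappa')w^a+\kappa'w^s\ge w^s$, so $w^a\ge w^s$. Then (A.5) gives $w^a\ge(1-\kappa')\rho\ge0$ for any $\kappa'\in(\kappa,1)$. ∎

## B Appendix to Section 4

**Proof of Proposition 4.1.** Write $U(x,y)$ for the utility of using $x$ when all other agents use $y$.

*Existence.* Let $C$ be a random set of roles that contains each role independently with probability $\kappa$. Let $m^C$ follow $x$ in the roles in $C$ and be truthful in the others. By the definition of utility,
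$$nU(x,\tau)=\sum_j\mathbb E[\pi_j(m^C)\mid j\in C].$$
By independence,
$$\mathbb ER(m^C)=\sum_j\mathbb E[\pi_j(m^C)\mid j\notin C].$$
Conditioning each $\pi_j$ on whether $j\in C$ therefore gives
$$\mathbb EW(m^C)=\kappa\,nU(x,\tau)+(1-\kappa)\,\mathbb ER(m^C).$$
Since $nU(\tau,\tau)=\mathbb EG$, we obtain
$$\kappa n\,[U(\tau,\tau)-U(x,\tau)]=\mathbb E\Delta(m^C)\ge0 .$$

*Uniqueness.* Suppose that all agents use $y$, and let $m$ be the resulting messages. Then $nU(y,y)=\mathbb EW(m)$.

Let one agent switch to $\tau$. Let $D$ be the random set consisting of her role and the roles of those who copy her. Each role belongs to $D$ with probability $k/n=1/(1+\gamma)$, and every non-empty set has positive probability. If $X_D$ is the reported surplus at $(\theta_D,m_{-D})$, then $nU(\tau,y)=\mathbb E[X_D^{1+\gamma}]$.

Fix $\theta$ and $m$, and let $\mathbb E_D$ denote expectation over $D$ alone. If $X>0$, then
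$$X_D\ge X+\sum_{j\in D}\big(\theta_j(a)-m_j(a)\big),\qquad\mathbb E_DX_D\ge\frac{w+\gamma X}{1+\gamma}.\tag{B.1}$$
If in addition $w>0$, convexity and the inequality of means give
$$\mathbb E_D[X_D^{1+\gamma}]\ge\left(\frac{w+\gamma X}{1+\gamma}\right)^{1+\gamma}\ge wX^\gamma=W(m).\tag{B.2}$$
In all other cases $W(m)\le0$. Thus $\mathbb E_D[X_D^{1+\gamma}]\ge W(m)$ always holds, and in equilibrium it holds with equality almost surely.

Consider a realisation with equality and $S>0$. When $D$ contains all roles, $X_D=S$. Hence $W(m)>0$, and (B.1) and (B.2) hold with equality throughout. It follows that $w=X$ and that $X_D=X$ for every non-empty $D$. In particular $X=S$. Taking $D=\{j\}$ in (B.1) gives $m_j(a)=\theta_j(a)$. This is the truthful outcome.

If instead $S=0$, equality requires $W(m)=0$ and $X_D=0$ for all non-empty $D$. If $X>0$, then $w=0$ and (B.1) is violated. Hence $X=0$, which is again the truthful outcome.

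The last statement follows from $S\le1$ and $\gamma<(1-\kappa)/\kappa$. ∎

## C Appendix to Section 5

**Lemma C.1.** *In any mechanism, suppose that all agents use $x$, and that one switches to a strategy differing from $x$ only in role $j$. Then $n$ times the change in her utility equals the change in $\mathbb E[(1-\kappa)\pi_j+\kappa W]$ caused by altering the message of role $j$ alone.*

*Proof.* If she occupies role $j$, its message changes for certain. If she occupies another role, it changes with probability $\kappa$. No other message changes. The relevant payoff is thus $\pi_j+\kappa\sum_{i\ne j}\pi_i=(1-\kappa)\pi_j+\kappa W$. ∎

In the assembly problem, let $c_j(a)$ be the cost of seller $j$ for deal $a$, and let $c_1(a)$ be one minus the buyer's value. I call all these numbers costs. Each $c_j$ ranges over $[0,1]^L$, and deal $a\neq0$ has surplus $1-\sum_jc_j(a)$.

**Lemma C.2.** *In a belief-free mechanism, let $u_j(c)$ be the value of $(1-\kappa)\pi_j+\kappa W$ under truthful reports. Then $u_j\ge0$, $\sum_ju_j=kW$, and $u_j=0$ wherever $S=0$. Moreover, $u_j$ is convex and Lipschitz in $c_j$, with subgradient $-(q_a(c))_{a\ne0}$.*

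*Proof.* Apply Lemma C.1 to the prior concentrated on $c$. It shows that $u_j(c)$ is the maximum of $(1-\kappa)\pi_j+\kappa W$ over the messages of role $j$. Refusal gives zero. Each message gives an affine function of $c_j$, whose slope is minus the vector of deal probabilities. This proves non-negativity and the last sentence.

The identity follows from $k=1-\kappa+n\kappa$. Where $S=0$ we have $W\le0$, so every $u_j$ vanishes. ∎

Note that $\pi_j=(u_j-\kappa W)/(1-\kappa)$. Whenever the $u_j$ are all equal, each party therefore receives $W/n$.

**Proof of Proposition 5.1, part 1.** Single out one deal, and set all costs of all other deals equal to one. Those deals then have negative surplus. Identify the profile with the vector $c\in[0,1]^n$ of costs of the remaining deal, and let $q(c)$ be its probability. Write $e_j$ for the $j$th unit vector.

Where $S=1-\sum_jc_j>0$, we have $W\le Sq$. Lemma C.2 then gives
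$$kS\,q(c)\ge\sum_ju_j(c)=\sum_j\int_0^Sq(c+se_j)\,ds.\tag{C.1}$$

Define $\rho=q/S^\gamma$ on $\{S>0\}$. Consider the Markov chain that moves from $c$ to $c'=c+(1-Z)S(c)e_J$. Here $J$ is a uniformly chosen role, and $Z$ is independent of $J$ with density $(1+\gamma)z^\gamma$ on $(0,1)$. Because $k=n/(1+\gamma)$, dividing (C.1) by $kS^{1+\gamma}$ yields
$$\rho(c)\ge\mathbb E\rho(c').$$
Iterating, $\rho(c)\ge\mathbb E\rho(c^N)$, where $c^N$ is the position after $N$ steps.

Each step multiplies the surplus by an independent copy of $Z$, so $S(c^N)\to0$ almost surely. Since $\rho\ge W/S^{1+\gamma}\geq 0$, Fatou's lemma gives $\rho(c)\ge\ell$ for every $c$ with $S(c)>0$. At $c=0$ we have $S=1$, so $\ell\le\rho(0)=q(0)\le1$.

Now let $L=1$ and $\ell=1$. Then $\rho\ge1$ everywhere on $\{S>0\}$. For the chain started at zero, $1\ge\rho(0)\ge\mathbb E\rho(c^n)$, so $\rho(c^n)=1$ almost surely. With positive probability the first $n$ steps select roles $1,\dots,n$ in that order. Conditional on this event, $c^n$ has a positive density on the set of interior profiles with $S>0$. Hence $q=S^\gamma$ almost everywhere on that set.

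By the convexity in Lemma C.2, $q$ is non-increasing in every cost. Approaching any point of the set from below, through points where $q=S^\gamma$, gives $q\le S^\gamma$ there. Thus $q=S^\gamma$ on the whole set. The integrals in (C.1) give $u_j=S^{1+\gamma}/(1+\gamma)$ for all $j$, so each party receives $S^{1+\gamma}/n$. Where $S=0$, all payoffs vanish by Lemma C.2. ∎

**Proof of Proposition 5.1, part 2.** Where $S(c)>0$, let $Q(c)$ be the probability that some deal is carried out. Then $W=SQ$.

*Step 1: $u_j$ depends on $c_j$ only through $S$.* Fix $c_{-j}$. Put $b(a)=1-\sum_{i\ne j}c_i(a)$ and $B=\max_{a\neq0}b(a)$, and suppose that $B>0$. For $s\in(0,B]$, the costs $c_j^s(a)=\max\{b(a)-s,0\}$ give surplus $s$.

Let $c_j$ be any other cost vector with surplus $s$. It agrees with $c_j^s$ on the deals that are efficient at $c_j$. Along the segment from $c_j$ to $c_j^s$, excluding its last point, these remain the only efficient deals, and their costs do not move. The subgradient in Lemma C.2 is therefore orthogonal to the segment, and $u_j$ is constant on it.

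Hence $u_j=f(S)$ for a function $f$ on $[0,B]$ with $f(0)=0$, which may depend on $j$ and $c_{-j}$. This function is convex. To see this, give cost $B-s$ to a deal that attains $B$ and cost one to all other deals. This path is affine in $s$ and has surplus $s$.

*Step 2: $Q$ is a subgradient of $f$.* Suppose that all costs are positive and that $S(c)=s>0$. Lower $c_j(a)$ by $\epsilon$ on every efficient deal. For small $\epsilon$ of either sign this is feasible, and it changes the surplus to $s+\epsilon$. By Lemma C.2, $f(s+\epsilon)\ge f(s)+\epsilon Q(c)$. So $Q(c)$ is a subgradient of $f$ at $s$.

Call a change in one role's costs a *move* if it strictly raises a positive surplus and all costs are positive before and after it. Since $f$ is convex, a move never lowers $Q$.

*Step 3: if $c$ and $c'$ are interior and $0<S(c)<S(c')$, then $Q(c)\le Q(c')$.* Let $s=S(c)$. On the segment from $c'$ to the profile where all costs equal one, choose $\tilde c$ with $S(\tilde c)=s$. Every coordinate of $\tilde c$ strictly exceeds that of $c'$.

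I first join $c$ to $\tilde c$ by finitely many one-role changes that keep costs positive and the surplus equal to $s$. Call a profile *simple* if all costs equal one except those of a single deal.

- From $c$, choose an efficient deal and let the roles in turn raise all their other costs to one. This reaches a simple profile. The same can be done from $\tilde c$.
- Two simple profiles with surplus $s$ and different deals are joined as follows. The roles in turn lower their costs for the second deal to the target values. They then in turn raise their costs for the first deal to one.
- Two simple profiles with the same deal are joined through a simple profile with another deal. This uses $L\ge2$.

Let the resulting path have $N$ steps. Perturb it by subtracting, from every cost of each role, $\epsilon$ times the number of changes that this role has made so far. After $i$ steps the surplus is $s+i\epsilon$. For small $\epsilon>0$, every step is therefore a move, and the final profile still exceeds $c'$ in every coordinate.

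Now let the roles in turn lower their costs to those of $c'$. These are $n$ further moves. By Step 2, $Q(c)\le Q(c')$.

*Step 4: the power law.* For $s\in(0,1)$, let $g(s)$ be the infimum of $Q$ over interior profiles with surplus $s$. By Step 3, $g$ is non-decreasing, and $Q(c)=g(S(c))$ at interior profiles whenever $g$ is continuous at $S(c)$.

If $c_{-j}$ is interior, each $s\in(0,B)$ is attained by an interior $c_j$. Step 2 then gives $f'=g$ except at countably many points. Thus $u_j(c)=H(S(c))$ at every interior profile and for every $j$, where $H(s)=\int_0^sg$.

Summing over $j$ gives $kSQ=nH(S)$. It follows that $g(s)=(1+\gamma)H(s)/s$ on $(0,1)$. So $g$ is continuous and $H'=(1+\gamma)H/s$. Therefore $Q=\lambda S^\gamma$ for a constant $\lambda\ge0$, and $Q\le1$ forces $\lambda\le1$. The $u_j$ are equal, so each party receives $\lambda S^{1+\gamma}/n$. ∎

**Proof of Proposition 5.2.** Fix an integer $N\ge2$ and a small $\epsilon>0$. Each role independently draws a type $l\in\{1,\dots,N\}$, with cost $1-l/N$. Each type $l<N$ has probability $\epsilon N/l$. Type $N$ has the remaining probability $p=1-O(\epsilon)$. Constants in $O(\cdot)$ may depend on $n$ and $N$, but not on the mechanism.

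*Step 1: the guarantee requires trade.* For a function $q$ from type profiles to $[0,1]$, let $T(q)$ be the sum of $q$ over the profiles in which exactly one role has a type $l<N$. Such a profile has surplus $l/N$ and probability $p^{n-1}\epsilon N/l$. Profiles with two or more types below $N$ have total probability $O(\epsilon^2)$. The expected surplus generated by $q$ is thus at most
$$p^n+\epsilon p^{n-1}T(q)+O(\epsilon^2).$$
On the other hand, since $h(1)=1$,
$$\mathbb E[Sh(S)]\ge p^n+\epsilon p^{n-1}\,n\sum_{l<N}h(l/N).$$
Any $q$ that meets the guarantee therefore satisfies
$$T(q)\ge n\sum_{l<N}h(l/N)-O(\epsilon).\tag{C.2}$$

*Step 2: mixed strategies.* Take a symmetric equilibrium that meets the guarantee. Let $q^a$ be its actual probability of trade at each type profile. Let $q^s$ be the probability of trade when one strategy is drawn from the equilibrium lottery and used in all roles. Denote the corresponding expected surpluses by $W^a$ and $W^s$, and put $\bar q=(1-\kappa)q^a+\kappa q^s$.

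In a pure equilibrium, $q^a=q^s=\bar q$. In a mixed equilibrium with $n=2$, an agent could take her behaviour in the two roles from two independent draws of the lottery. This leaves her expected material payoff unchanged and replaces $W^s$ by $W^a$ in the moral term. Hence $W^s\ge W^a$ if $\kappa>0$. In every case, $\bar q$ satisfies (C.2).

*Step 3: incentives limit trade.* Suppose that type $l$ of role $j$ sends the message that the strategy prescribes for type $l'$. Let $u_j(l,l')$ be the sum of two terms, both conditional on her type. The first is $1-\kappa$ times her expected material payoff against equilibrium play. The second is $\kappa$ times the expected total surplus when the other roles follow her own strategy.

Changing behaviour at one type in one role does not pay. By Lemma C.1 in the pure case, and by (2) in the mixed case, this means that $u_j(l,l)\ge u_j(l,l')$. Refusal likewise gives $u_j(l,l)\ge0$.

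Type $l$ values trade by $1/N$ more than type $l-1$. Hence
$$u_j(l,l)\ge u_j(l,l-1)=u_j(l-1,l-1)+\frac1N\,\mathbb E[\bar q\mid\text{role }j\text{ has type }l-1].$$
Sum over $l=2,\dots,N$, and keep only the event in which all other roles have type $N$. Then use $\mathbb E[u_j(l,l)]\ge p\,u_j(N,N)$ and sum over $j$. This gives
$$\frac{p^n}{N}\,T(\bar q)\le\sum_j\mathbb E[u_j(l,l)]=(1-\kappa)W^a+n\kappa W^s\le k.$$

Combining this with (C.2) and letting $\epsilon\to0$ yields $\frac1N\sum_{l<N}h(l/N)\le k/n$. Letting $N\to\infty$ proves (4). ∎

## D Appendix to Section 6

**Proof of Proposition 6.1.** When all other agents use $x$, an altruist who uses $y$ has utility
$$\frac1n\sum_j\mathbb E\big[(1-\alpha)\pi_j(y_j,x_{-j})+\alpha W(y_j,x_{-j})\big].$$
This is separable across roles. The profile in which everyone uses $x$ is therefore an equilibrium for altruists exactly when each $x_j$ maximises the $j$th term.

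By Lemma C.1, this condition holds at every symmetric pure equilibrium for moral agents with $\kappa=\alpha$. Together with Proposition 4.1, this proves part 1.

The same condition is the only incentive property used in Lemma C.2, and hence in Proposition 5.1. This proves part 2.

Finally, if all other agents refuse, an altruist's message does not affect any payoff. This proves part 3. ∎
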